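\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\uu}{\mathbf{u}}
\newcommand{\RN}{\mathrm{RN}}
\newcommand{\ulp}{\mathrm{ulp}}
\newcommand{\uls}{\mathrm{uls}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TS}{\mathrm{2Sum}}
\newcommand{\FS}{\mathrm{Fast2Sum}}

\title{On the correctness of the basic operations of quad-double arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the addition, multiplication and division algorithms of the QD library in binary arithmetic of precision $p\ge 24$, with rounding to nearest even and without underflow or overflow. The ``accurate'' addition does not have the accuracy attributed to it. On $n$-term operands, $2\le n\le 2^{p-12}$, its worst-case relative error lies between $(\uu/16)^E$ and $(7\uu)^E$, where $\uu=2^{-p}$ and $E=\lfloor(2n+1)/3\rfloor$. For quad-doubles the error can exceed $2^{-169}$ even when all terms are positive. One more Fast2Sum per output term restores the bound $(7\uu)^n$. With this change, the four basic quad-double operations preserve a common nonoverlapping condition and have relative error at most $2^{-199}$, although the renormalization step is not always error-free. We also show that the library's multiplication scheme keeps an error of order at least $\uu^4$ when it is extended to more than four terms.
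\end{abstract}

\section{Introduction}

A floating-point expansion (FPE) stores a real number as an unevaluated sum of machine numbers. The QD library of Hida, Li and Bailey \cite{HLB00,HLB01} implements expansions of four binary64 numbers, called quad-doubles, using techniques of Priest \cite{Priest} and Shewchuk \cite{Shewchuk}. It has been a standard source of about 212 bits of precision for twenty-five years, for instance in semidefinite programming \cite{Nakata}.

Each operation of the library produces a short list of floating-point numbers and passes it to a renormalization routine built from Fast2Sum. It was not known whether these lists are admissible inputs for that routine, and the authors left the correctness of the basic operations as an open problem \cite{HLB00}. Most later work proves the correctness of other algorithms: renormalization under stated overlap conditions \cite{JMMP,BJMP}, slower variants that accept arbitrary lists \cite{Popescu}, triple-word algorithms \cite{FMP}, and branch-free networks \cite{ZA}. Yang \cite{Yang26} recently returned to the original problem. Using the fact that $\FS(a,b)$ is exact whenever $\uls(a)\ge\ulp(b)$, Yang analyzed an $n$-term version of one routine, the ``sloppy'' addition. The accurate addition, the multiplication and the division were not treated.

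This paper answers the question for all four arithmetic operations. We assume binary arithmetic of precision $p\ge24$, rounding to nearest even, no underflow or overflow, and lengths $2\le n\le2^{p-12}$. Operands need only satisfy $|x_{i+1}|\le\frac32\ulp(x_i)$, and we prove that results satisfy this condition again. With $\uu=2^{-p}$, the results are as follows.
\begin{enumerate}
\item The accurate addition, which is credited in \cite{HLB00} with a relative error of order $\uu^4$, has worst-case relative error of order $\uu^3$. For $n$ terms the exact exponent is $\lfloor(2n+1)/3\rfloor$ (Theorem \ref{thm:acc}). The failure occurs even without cancellation (Corollary \ref{cor:example}).
\item One extra Fast2Sum per output term gives relative error at most $(7\uu)^n$ (Theorem \ref{thm:repair}).
\item For $n=4$, multiplication and division have relative error at most $2^{13}\uu^4$, and the sloppy addition has error at most $2^9\uu^4(|x|+|y|)$ (Theorems \ref{thm:graded} and \ref{thm:div}).
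\item For $n\ge5$, the same multiplication scheme has worst-case relative error at least $\frac12(\uu/16)^4$. No reordering of its summations brings this below $\frac12(\uu/16)^6$ (Theorem \ref{thm:long}).
\end{enumerate}
A published bound for the accurate double-double addition was corrected in \cite{JMP}, but there only the constant was wrong. Here the exponent is wrong. The third result cannot be obtained by showing that every Fast2Sum is exact, because some are not. It rests on a renormalization theorem that puts no condition on the last three inputs (Theorem \ref{thm:renorm}).

\section{Notation and Preliminaries}

We use radix $2$, precision $p\ge24$ and an unbounded exponent range. $\RN$ is rounding to nearest with ties to even, and $\uu=2^{-p}$. For a floating-point number $x\ne0$, $\ulp(x)$ is the weight of the last bit of its significand and $\uls(x)$ is the weight of its last nonzero bit. Thus
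\[
\uu|x|<\ulp(x)\le2\uu|x|,\qquad \uls(x)\ge\ulp(x).
\]
We put $\ulp(0)=0$ and $\uls(0)=\infty$. The length $n$ of an expansion always satisfies $2\le n\le2^{p-12}$, so that
\begin{equation}\label{eq:growth}
(1+4\uu)^{8n}<1.01 .
\end{equation}
In all examples, $\delta=\uu/16$.

The 2Sum algorithm returns $(s,t)$ with $s=\RN(a+b)$ and $t=a+b-s$. The Fast2Sum algorithm \cite{Dekker} returns $s=\RN(a+b)$ and $t=\RN(b-\RN(s-a))$. We call it \emph{exact} when it agrees with 2Sum.

\begin{lemma}[\cite{ROO,Yang24}]\label{lem:f2s}
If $\uls(a)\ge\ulp(b)$, then $\FS(a,b)$ is exact.
\end{lemma}

The next lemma collects standard facts; compare \cite{Yang26}.

\begin{lemma}\label{lem:basic}
Let $(s,t)=\TS(a,b)$ and let $g$ be a power of two.
\begin{enumerate}
\item[(a)] $|t|\le\min(|a|,\,|b|,\,\frac12\ulp(s),\,\uu|a+b|)$ and $|s|+|t|\le(1+2\uu)(|a|+|b|)$.
\item[(b)] If $a,b\in g\Z$, then $s,t\in g\Z$. If also $t\neq0$, then $|a+b|>2^pg$ and $\ulp(s)\ge2g$.
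\item[(c)] Let $v=\max(|a|,|b|)$. Then $\uls(s)\ge\frac12\ulp(v)$, and $t\ne0$ implies $|s|\ge v/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definition of $\RN$. Part (b) holds because every multiple of $g$ of magnitude at most $2^pg$ is a floating-point number. For (c), if $\min(|a|,|b|)<v/2$, then $|s|\ge v/2$. Otherwise $a$ and $b$ are multiples of $\frac12\ulp(v)$, and either they have the same sign or $t=0$ by Sterbenz's lemma.
\end{proof}

\begin{definition}
An FPE $x=(x_0,\dots,x_{n-1})$ is $\mathcal B$-nonoverlapping, ulp-nonoverlapping, or \emph{regular} if $|x_{i+1}|\le c\,\ulp(x_i)$ for all $i$, with $c=\frac12$, $c=1$, or $c=\frac32$ respectively.
\end{definition}

We also write $x$ for the sum of the terms. In a regular FPE, zeros occur only at the end, and $|x_{i+1}|\le3\uu|x_i|$.

We now state the algorithms. Algorithm \ref{algo:renorm} is the renormalization of the QD library, where $n=4$ and $m\in\{4,5\}$. Its two loops are known as VecSum and VecSumErrBranch. The library skips $\FS(e_0,e_1)$, which returns its arguments whenever the last Fast2Sum of the first loop is exact. This is so in every application below.

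\begin{algorithm}[H]
\small
\caption{Renormalize$(f_0,\dots,f_{m-1};n)$}\label{algo:renorm}
\begin{algorithmic}[1]
\STATE $t_{m-1}\leftarrow f_{m-1}$
\FOR{$j\leftarrow m-2$ \TO $0$}
\STATE $(t_j,e_{j+1})\leftarrow\FS(f_j,t_{j+1})$
\ENDFOR
\STATE $e_0\leftarrow t_0$; \ $\varepsilon\leftarrow e_0$
\FOR{$i\leftarrow1$ \TO $m-1$}
\STATE $(s,\varepsilon)\leftarrow\FS(\varepsilon,e_i)$
\STATE \textbf{if} $\varepsilon\ne0$ \textbf{then} output $s$ \textbf{else} $\varepsilon\leftarrow s$
\ENDFOR
\STATE output $\varepsilon$
\RETURN the first $n$ outputs, padded with zeros
\end{algorithmic}
\end{algorithm}

Algorithm \ref{algo:acc} is the accurate addition, which \cite{HLB00} attributes to Shewchuk and Boldo. For $n=4$ it is the routine \texttt{qd\_real::ieee\_add}. It reads the terms of both operands in decreasing order into a two-term accumulator $(a,b)$. A step that executes line \ref{line:emit} is said to \emph{emit} $s$. The order in which line \ref{line:rest} adds the leftover terms plays no role in our results.

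\begin{algorithm}[H]
\small
\caption{AccurateAdd$(x_0,\dots,x_{n-1},y_0,\dots,y_{n-1})$}\label{algo:acc}
\begin{algorithmic}[1]
\STATE merge $x$ and $y$ into $g_0,\dots,g_{2n-1}$ with $|g_0|\ge|g_1|\ge\cdots$
\STATE $(a,b)\leftarrow(0,0)$; \ $k\leftarrow0$; \ $f_0,\dots,f_{n-1}\leftarrow0$
\FOR{$i\leftarrow0$ \TO $2n-1$}
\IF{$k=n$}
\STATE $f_{n-1}\leftarrow\RN(f_{n-1}+g_i)$\label{line:rest}
\ELSE
\STATE $(r,b')\leftarrow\TS(b,g_i)$; \ $(s,a')\leftarrow\TS(a,r)$
\IF{$a'\ne0$ \AND $b'\ne0$}
\STATE $f_k\leftarrow s$; \ $k\leftarrow k+1$\label{line:emit}
\STATE $(a,b)\leftarrow(a',b')$\label{line:state}
\ELSE
\STATE $(a,b)\leftarrow(s,a'+b')$
\ENDIF
\ENDIF
\ENDFOR
\STATE \textbf{if} $k<n$ \textbf{then} $f_k\leftarrow a$; \ \textbf{if} $k<n-1$ \textbf{then} $f_{k+1}\leftarrow b$
\RETURN Renormalize$(f_0,\dots,f_{n-1};n)$
\end{algorithmic}
\end{algorithm}

\begin{definition}
RepairedAdd is Algorithm \ref{algo:acc} with line \ref{line:state} replaced by $(a,b)\leftarrow\FS(a',b')$.
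\end{definition}

The sloppy addition and the multiplications of the library share one pattern, Algorithm \ref{algo:graded}. We leave the summation trees unspecified where the proofs do not depend on them.

\begin{algorithm}[H]
\small
\caption{Accumulate(a family of floating-point terms, each with an order $0,1,2,\dots$)}\label{algo:graded}
\begin{algorithmic}[1]
\FOR{$j\leftarrow0$ \TO $2$}
\STATE add the terms of order $j$ along a binary tree of 2Sums, and call the result $f_j$
\STATE give each rounding error of this tree the order $j+1$
\ENDFOR
\STATE reduce the terms of order $\ge3$ to two numbers $f_3,f_4$ by at most $100$ operations, each of which replaces two numbers by their 2Sum or by their rounded sum
\RETURN Renormalize$(f_0,\dots,f_4;4)$
\end{algorithmic}
\end{algorithm}

\emph{SloppyAdd} applies Algorithm \ref{algo:graded} to the terms $x_i$ and $y_i$, which have order $i$.

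\emph{Mul} applies it to the terms $H_{ij}=\RN(x_iy_j)$, of order $i+j$, and $L_{ij}=x_iy_j-H_{ij}$, of order $i+j+1$. All terms of order at most $3$ are used. Those of order $4$ may be used (\texttt{accurate\_mul}) or omitted (\texttt{sloppy\_mul}), and the others are omitted. When $y$ is a single floating-point number, only the terms with $j=0$ are present.

In both algorithms the tree of order $1$ is fixed:
\begin{equation}\label{eq:f1}
f_1=\RN(\RN(\alpha+\beta)+\gamma),\qquad
(\alpha,\beta,\gamma)=\begin{cases}(x_1,\ y_1,\ x_0+y_0-f_0)&\text{for SloppyAdd,}\\ (H_{01},\ H_{10},\ L_{00})&\text{for Mul.}\end{cases}
\end{equation}
Let $\eta_1$ and $\eta_2$ be the errors of the inner and the outer addition in \eqref{eq:f1}. The trees of order $2$ in the library, as listed in \cite{Kouya21,Kouya26}, are
\begin{equation}\label{eq:trees}
((x_2+y_2)+\eta_2)+\eta_1
\quad\text{and}\quad
\bigl(((\eta_1+\eta_2)+L_{01})+L_{10}\bigr)+\bigl((H_{02}+H_{11})+H_{20}\bigr).
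\end{equation}

Division is long division with $m=4$ digits (\texttt{sloppy\_div}) or $m=5$ digits (\texttt{accurate\_div}). In Algorithm \ref{algo:div}, Add is any of the three additions above.

\begin{algorithm}[H]
\small
\caption{Div$(x,y)$}\label{algo:div}
\begin{algorithmic}[1]
\STATE $r^{(0)}\leftarrow x$
\FOR{$j\leftarrow0$ \TO $m-1$}
\STATE $q_j\leftarrow\RN(r^{(j)}_0/y_0)$
\STATE \textbf{if} $j<m-1$ \textbf{then} $r^{(j+1)}\leftarrow\mathrm{Add}(r^{(j)},-\mathrm{Mul}(y,q_j))$
\ENDFOR
\RETURN Renormalize$(q_0,\dots,q_{m-1};4)$
\end{algorithmic}
\end{algorithm}

\section{Review of the Renormalization Algorithm}

We begin with the behavior of Fast2Sum when Lemma \ref{lem:f2s} does not apply. Its error for reversed operands has been studied by Jeannerod and Zimmermann \cite{JZ}. We also need to know on which grid its outputs lie.

\begin{lemma}\label{lem:invalid}
Let $h=\ulp(b)$, suppose that $\uls(a)<h$, and let $(s,t)=\FS(a,b)$. Then $s,t\in\frac12h\Z$, $|t|\le h$ and $|a+b-s-t|\le h/2$. If $t\ne0$, then $\ulp(s)\ge h$.
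\end{lemma}
\begin{proof}
We may assume $h=1$ and $2^{p-1}\le b<2^p$. Since $a$ is not an integer, $|a|<2^{p-1}$. Lemma \ref{lem:basic}(c) gives $s\in\frac12\Z$, and $\epsilon=a+b-s$ satisfies $|\epsilon|\le1$. Put $z=\RN(s-a)=\RN(b-\epsilon)$. Both $b-1$ and $b+1$ are floating-point numbers, so $|z-b|\le1$ and $z\in\frac12\Z$. Hence $t=b-z$. The quantity $a+b-s-t=z-(b-\epsilon)$ is the rounding error of a number in $[0,2^p]$, so its magnitude is at most $\frac12$.

If $\ulp(s)<1$, then $|\epsilon|\le\frac14$, and therefore $z=b$ and $t=0$. The only tie here is $b=2^{p-1}$, $\epsilon=\frac14$, and it is resolved to $b$.
\end{proof}

By Lemmas \ref{lem:f2s} and \ref{lem:invalid}, $(s,t)=\FS(a,b)$ satisfies, for all $a$ and $b$,
\begin{equation}\label{eq:always}
|t|\le\ulp(s),\qquad|a+b-s-t|\le\uu|b|,\qquad|s|+|t|\le(1+4\uu)(|a|+|b|).
\end{equation}

The partial sums $t_j=\RN(f_j+t_{j+1})$ of Algorithm \ref{algo:renorm} do not depend on whether the Fast2Sums are exact, so they can be used in a hypothesis.

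\begin{definition}
The index $j$ is \emph{coarse} if $\uls(f_j)>\uu\sum_{l>j}|t_l|$.
\end{definition}

The last index is always coarse, and so is every $j$ with $f_j=0$. For $m\le5$, a sufficient condition is
\begin{equation}\label{eq:coarse5}
\uls(f_j)>5\uu\sum_{l>j}|f_l|.
\end{equation}

\begin{theorem}\label{thm:renorm}
Let $z=\mathrm{Renormalize}(f_0,\dots,f_{m-1};n)$ and $f=\sum_jf_j$.
\begin{enumerate}
\item[(i)] If every index is coarse, then $z$ is ulp-nonoverlapping and $|z-f|\le1.01(2\uu)^n|f|$. If moreover $m\le n$, then $z=f$.
\item[(ii)] If $m\ge3$ and every index $j\le m-4$ is coarse, then $z$ is regular and
\[
|z-f|\le\Lambda+1.01(3\uu)^n(|f|+\Lambda),\qquad\text{where }\Lambda=\uu(|t_{m-2}|+|t_{m-1}|).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\kappa=1$ in case (i) and $\kappa=2$ in case (ii). Call a sequence $(v_i)$ \emph{separated} if $\sum_{l>i}|v_l|\le\kappa\,\uls(v_i)$ for all $i$. We first show, by downward induction on $j$, that $V_j=(t_j,e_{j+1},\dots,e_{m-1})$ is separated.

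In case (i) the induction starts trivially at $j=m-1$. In case (ii) it starts at $j=m-3$. Put $h=\ulp(t_{j+1})$, so that $|e_{j+2}|\le h$ by \eqref{eq:always}. If $h=0$, then $e_{j+1}=e_{j+2}=0$. Otherwise, apply Lemma \ref{lem:invalid} if $\uls(f_j)<h$, and Lemmas \ref{lem:f2s} and \ref{lem:basic}(b) if not. In both cases $t_j,e_{j+1}\in\frac12h\Z$, and $e_{j+1}\ne0$ implies $\ulp(t_j)\ge h$. Thus $|e_{j+2}|\le2\min(\uls(t_j),\uls(e_{j+1}))$, and if $e_{j+1}\ne0$, then $|e_{j+1}|+|e_{j+2}|\le2\,\ulp(t_j)$. So $V_{m-3}$ is separated.

Now let $j$ be coarse and let $V_{j+1}$ be separated. We have $\uls(f_j)>\uu|t_{j+1}|\ge\frac12\ulp(t_{j+1})$, hence $\uls(f_j)\ge\ulp(t_{j+1})$, and the Fast2Sum at $j$ is exact. Put $T=\sum_{l\ge j+2}|e_l|$. Since $|e_{l+1}|\le\kappa\uu|t_l|$ for $l>j$, coarseness gives $T\le\kappa\,\uls(f_j)$. The induction hypothesis gives $T\le\kappa\,\uls(t_{j+1})$. By Lemma \ref{lem:basic}(b),
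\[
T\le\kappa\min(\uls(t_j),\uls(e_{j+1})).
\]
This completes the step if $e_{j+1}=0$. If $e_{j+1}\neq0$, we also have
\[
|e_{j+1}|+T\le(1+\kappa)|e_{j+1}|\le\tfrac{1+\kappa}2\ulp(t_j)\le\kappa\,\uls(t_j).
\]
Therefore $(e_0,\dots,e_{m-1})$ is separated. Its sum $f'$ equals $f$ in case (i), and $|f'-f|\le\Lambda$ in case (ii) by \eqref{eq:always}.

The second loop is treated in the usual way; compare \cite{FMP,Yang26}. Suppose that its Fast2Sums before step $i$ are exact. Then $\uls(\varepsilon)\ge\min_{l<i}\uls(e_l)$ on entry to step $i$, so
\[
\sum_{l\ge i}|e_l|\le\kappa\,\uls(\varepsilon).
\]
In particular, the Fast2Sum of step $i$ is exact too. If this step outputs $s$, the new $\varepsilon$ satisfies $0<|\varepsilon|\le\frac12\ulp(s)$ and $\sum_{l>i}|e_l|\le\kappa|\varepsilon|$. A step without output commits no rounding error, so the next output is $\RN(\varepsilon+e_{i+1}+\dots+e_l)$ for some $l\ge i$. Its magnitude is at most $\frac{1+\kappa}2\ulp(s)$.

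Hence the full list of outputs is ulp-nonoverlapping in case (i) and regular in case (ii). It has at most $m$ terms and its sum is $f'$. Each term is at most $(1+\kappa)\uu$ times the previous one in magnitude, so truncation to $n$ terms costs at most $1.01((1+\kappa)\uu)^n|f'|$.
\end{proof}

\begin{remark}
Keeping only the term $l=j+1$ in the definition of a coarse index gives the condition $\uls(f_j)\ge\ulp(t_{j+1})$ of \cite[Lemma 3.5]{Yang26}. That condition makes the first loop exact, but it does not prevent overlap across a zero error term. It holds for $f=(2+4\uu,\,-2^p,\,2^p+2,\,\frac12)$, for which $e=(4,4\uu,0,\frac12)$ and the outputs are $4$ and $\frac12+4\uu$.
\end{remark}

\section{Review of the AccurateAdd Algorithm}

\begin{theorem}\label{thm:acc}
Let $E=\lfloor(2n+1)/3\rfloor$. For regular $n$-term $x$ and $y$, the result $z$ of AccurateAdd is ulp-nonoverlapping and
\[
|z-(x+y)|\le(7\uu)^E|x+y|.
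\]
There are $\mathcal B$-nonoverlapping $n$-term $x$ and $y$ with $|z-(x+y)|>(\uu/16)^E|x+y|$.
\end{theorem}

\begin{theorem}\label{thm:repair}
For regular $n$-term $x$ and $y$, the result $z$ of RepairedAdd is ulp-nonoverlapping and $|z-(x+y)|\le(7\uu)^n|x+y|$.
\end{theorem}

AccurateAdd treats two nonzero rounding errors as evidence that the accumulator is full. Just after an emission, however, $a$ and $b$ may be two numbers of one bit each. The next emitted term can then have the same size as an unread input, and one of the $n$ output positions is wasted. We show that this can cost one position in every three, and no more.

Put $g_i=0$ for $i\ge2n$. Two of any three consecutive merged terms come from the same operand, so
\begin{equation}\label{eq:merge}
|g_{i+2}|\le\tfrac32\ulp(g_i),\qquad\sum_{l>i}|g_l|\le1.001\,(|g_{i+1}|+|g_{i+2}|).
\end{equation}
We call the accumulator \emph{normalized} if $|b|\le\frac12\ulp(a)$. The proofs need two lemmas on the steps taken while $k<n$.

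\begin{lemma}\label{lem:state}
The following hold for both AccurateAdd and RepairedAdd.
\begin{enumerate}
\item[(a)] We always have $|b|\le\frac12\uls(a)$ and $|b'|\le\frac12\uls(a')$. In particular, the extra Fast2Sum of RepairedAdd is exact.
\item[(b)] If $i\ge1$ and $g_i\ne0$, then on entry to step $i$ both $a$ and $b$ are multiples of $\ulp(g_{i-1})$, and hence of $\ulp(g_i)$.
\item[(c)] A step that does not emit keeps a normalized accumulator normalized.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use induction. If $b'=0$, the new accumulator is the result of a 2Sum. Otherwise $|b'|\le|b|\le\frac12\uls(a)$ and $|b'|\le\frac12\uls(r)$. By Lemma \ref{lem:basic}(b), both $\uls(s)$ and $\uls(a')$ are at least $2|b'|$.

(b) All the terms read so far are multiples of $\ulp(g_{i-1})$, and Lemma \ref{lem:basic}(b) applies.

(c) This is clear if $b'=0$. Suppose that $b'\ne0$ and $a'=0$, and put $d=\ulp(g_i)$ and $U=\ulp(a)$. By (b) we have $|b+g_i|>2^pd$. Since $|g_i|\le(2^p-1)d$, it follows that $|b|\ge2d$, and so $U\ge4d$. Consequently
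\[
|b+g_i|\le\tfrac12U+\tfrac14(2^p-1)U=\tfrac14(2^p+1)U .
\]
As $\RN(2^p+1)=2^p$, we get $|r|\le2^{p-2}U\le|a|/2$. Thus $|s|=|a+r|\ge|r|$ and $|b'|\le\frac12\ulp(s)$.
\end{proof}

\begin{lemma}\label{lem:emit}
Suppose that step $i$ of either algorithm emits $s$, and let $h=\ulp(s)$.
\begin{enumerate}
\item[(a)] $|a'|\le h/2$, $\ |b'|\le h/4$, $\ |g_{i+1}|<2^{p-1}h$ and $|g_{i+2}|\le\frac34h$.
\item[(b)] If the accumulator is normalized on entry to step $i$, then $|g_{i+1}|\le\frac32h$.
\item[(c)] In AccurateAdd, if the next emission occurs at step $i'$, then $|g_{i'}|\le h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $b'\neq0$, we have $b\ne0$, $g_i\ne0$ and $i\ge1$. Put $d=\ulp(g_i)$ and $G=\ulp(g_{i-1})$. Then $a,b\in G\Z$, and $|g_{i+1}|\le\frac32G$ by \eqref{eq:merge}.

(a) The first two bounds follow from Lemmas \ref{lem:basic}(a) and \ref{lem:state}(a). Since $a,r\in d\Z$ and $a'\ne0$, we have $h\ge2d$. This gives $|g_{i+1}|\le|g_i|<2^{p-1}h$, and the last bound follows from \eqref{eq:merge}.

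(b) By Lemma \ref{lem:basic}(c), $|s|\ge|a|/2$. Hence $G\le|b|\le\frac12\ulp(a)\le h$.

(c) In view of (a), it suffices to show that step $i+1$ does not emit when $|g_{i+1}|>h$. In this case $G>\frac23h$, so $G\ge h$ and $a\in h\Z$. Since $0<|a'|\le h/2$, we must have $r\notin h\Z$. Thus $\ulp(r)<h$, so $a$, $r$ and $a'$ are multiples of $\ulp(r)$. Also $\ulp(r)\ge2d$, because $b'\ne0$. With $d'=\ulp(g_{i+1})\le d$, this gives
\[
a'\in2d'\Z,\qquad b'\in d'\Z,\qquad h<|g_{i+1}|<2^pd'.
\]
Step $i+1$ first computes $r^*=\RN(b'+g_{i+1})$. If this addition has no error, the step does not emit. Otherwise $r^*\in2d'\Z$, and
\[
|a'+r^*|\le\tfrac12h+(1+\uu)\bigl(\tfrac14h+|g_{i+1}|\bigr)<2^p\cdot2d'.
\]
By Lemma \ref{lem:basic}(b) the second addition has no error, and again the step does not emit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repair} and of the upper bound in Theorem \ref{thm:acc}]
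Suppose that $K\le n$ terms $w_0,\dots,w_{K-1}$ are emitted, at steps $i_0<\dots<i_{K-1}$. With $a'$ and $b'$ taken from step $i_k$, put
\[
\sigma_k=|w_k|,\qquad h_k=\ulp(w_k),\qquad\rho_k=1.01\Bigl(|a'|+|b'|+\sum_{l>i_k}|g_l|\Bigr).
\]
By \eqref{eq:growth} and Lemma \ref{lem:basic}(a), $\rho_k$ bounds every number later computed from $a'$, $b'$ and the unread terms. In particular $\sigma_{k+1}\le\rho_k$, and the partial sums of the final renormalization satisfy $|t_l|\le\rho_k$ for $l>k$.

\emph{Decay of the remainders.} Lemma \ref{lem:emit}(a) and \eqref{eq:merge} give
\[
\rho_k\le1.52\,h_k+1.02\,|g_{i_k+1}|\le3.04\,\uu\sigma_k+1.02\,|g_{i_k+1}|.
\]
We deduce four estimates, each valid whenever the emissions involved exist:
\begin{align}
\rho_k&\le1.03\cdot2^{p-1}h_k\le1.03\,\sigma_k,\label{eq:r0}\\
\rho_{k+1}&\le4.7\,\uu\sigma_k,\label{eq:r1}\\
\rho_{k+2}&\le21\,\uu^2\sigma_k&&\text{in AccurateAdd,}\label{eq:r2}\\
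\rho_k&\le6.1\,\uu\sigma_k&&\text{if step $i_k$ starts from a normalized accumulator.}\label{eq:rn}
\end{align}
Estimates \eqref{eq:r0} and \eqref{eq:rn} follow from Lemma \ref{lem:emit}(a) and (b). For \eqref{eq:r1}, use $\sigma_{k+1}\le1.03\,\sigma_k$ and $|g_{i_{k+1}+1}|\le|g_{i_k+2}|\le1.5\,\uu\sigma_k$. For \eqref{eq:r2}, use $\sigma_{k+2}\le4.7\,\uu\sigma_k$ and, by Lemma \ref{lem:emit}(c),
\[
|g_{i_{k+2}+1}|\le|g_{i_{k+1}+2}|\le3\uu|g_{i_{k+1}}|\le3\uu h_k\le6\uu^2\sigma_k.
\]
Just after step $i_k$ we have $|b|\le h_k/4$. After any later step, $b$ is the rounding error of a sum bounded by $\rho_k$, so $|b|\le\uu\rho_k$. By \eqref{eq:r0},
\begin{equation}\label{eq:b}
|b|\le h_k\quad\text{at all times after step }i_k.
\end{equation}

\emph{The final renormalization.} We check that every index is coarse. Let $f_k=w_k$ with $k\le n-2$. By \eqref{eq:r0}, $\uu|t_{k+1}|\le0.52\,h_k$. For $l\ge k+2$ we have $|t_l|\le5h_k$. This follows from \eqref{eq:r1} if there is a further emission, and from \eqref{eq:b} if there is none. Hence
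\[
\uu\sum_{l>k}|t_l|\le(0.52+5n\uu)h_k<h_k\le\uls(f_k).
\]
An entry $f_K=a$ is coarse by Lemma \ref{lem:state}(a), and the remaining indices are trivially coarse. By Theorem \ref{thm:renorm}(i), $z$ is ulp-nonoverlapping and $z=\sum_jf_j$.

The error $D=|z-(x+y)|$ is therefore $0$ if $K\le n-2$, and it is the final $|b|$ if $K=n-1$. If $K=n$, then $D\le\rho_{n-1}$, because the rounding error in line \ref{line:rest} is at most $|g_i|$. We may now assume $K\ge n-1\ge1$.

Put $\theta=6.3\,\uu$. By Lemma \ref{lem:state}(c), estimate \eqref{eq:rn} applies to $k=0$. In particular $|x+y|\ge\sigma_0-\rho_0\ge(1-\theta)\sigma_0$. It remains to prove $D\le\theta^n\sigma_0$ for RepairedAdd and $D\le\theta^E\sigma_0$ for AccurateAdd.

\emph{RepairedAdd.} By Lemma \ref{lem:state}, the accumulator is always normalized. So \eqref{eq:rn} gives $\rho_k\le\theta^{k+1}\sigma_0$ for all $k$, which settles the case $K=n$. If $K=n-1$, then $|b|\le\uu|a|\le\uu\rho_{n-2}\le\theta^n\sigma_0$.

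\emph{AccurateAdd.} We have $\rho_0\le6.1\,\uu\sigma_0$, $\rho_1\le1.03\,\rho_0\le\theta\sigma_0$, $\rho_2\le\theta^2\sigma_0$, and $\rho_{k+3}\le\theta^2\sigma_{k+1}\le\theta^2\rho_k$. Hence
\[
\rho_k\le\theta^{1+\lfloor2k/3\rfloor}\sigma_0,\qquad\sigma_k\le\theta^{\lfloor(2k+1)/3\rfloor}\sigma_0.
\]
\begin{itemize}
\item If $K=n$, then $D\le\rho_{n-1}\le\theta^E\sigma_0$.
\item If $K=n-1$ and the last step does not emit, then $D\le\uu\rho_{n-2}\le\theta^{\lfloor(2n+2)/3\rfloor}\sigma_0\le\theta^E\sigma_0$.
\item If $K=n-1$ and the last step emits, then $D=|b'|$ for that step. For $n=2$ this is at most $h_0/4\le\theta\sigma_0$. For $n\ge3$, both operands of $\TS(b,g_{2n-1})$ are bounded by $h_{n-3}$, by \eqref{eq:b} and Lemma \ref{lem:emit}(c). So $D\le2\uu h_{n-3}\le4\uu^2\sigma_{n-3}\le\theta^E\sigma_0$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:acc}]
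Put $P=2^p$, $X=P+20$ and $Y=P-1$, and recall that $\delta=1/(16P)$. We feed the accumulator with $X\delta^\ell$ and $Y\delta^\ell$ for $\ell=1,2,\dots$, and call these two terms level $\ell$. The following four steps form a cycle. Entries are in units of $\delta^\ell$, so the accumulator is multiplied by $16P$ when $\ell$ increases.
\begin{center}
\small
\begin{tabular}{cccccc}
\toprule
$\ell$&input&$(a,b)$ on entry&$(r,b')$&$(s,a')$&emits\\
\midrule
odd&$X$&$(16PX,\,-16P)$&$(-15P+16,\,4)$&$(16PX,\,-15P+16)$&yes\\
odd&$Y$&$(-15P+16,\,4)$&$(P+4,\,-1)$&$(-14P+16,\,4)$&yes\\
even&$X$&$(64P,\,-16P)$&$(-15P+16,\,4)$&$(49P,\,16)$&yes\\
even&$Y$&$(16,\,4)$&$(P+4,\,-1)$&$(X,\,0)$&no\\
\bottomrule
\end{tabular}
\end{center}
To check the table, note that the spacing of the floating-point numbers is $2$ on $[P,2P]$, $16$ on $[8P,16P]$, $64$ on $[32P,64P]$, and $32P$ around $16PX$. The only tie is $\RN(P+3)=P+4$.

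Let $q=n-1-E\ge0$, and take the $\mathcal B$-nonoverlapping expansions
\begin{align*}
x&=(P\delta^{-q},\dots,P\delta^{-1},\ P-2,\ X\delta,\dots,X\delta^E),\\
y&=(-P\delta^{-q},\dots,-P\delta^{-1},\ -(P-1),\ Y\delta,\dots,Y\delta^E).
\end{align*}
Then $0<|x+y|<1$. The terms before level $1$ cause no emission and leave $(a,b)=(-1,0)$. Reading $X\delta$ causes no emission and leaves $(-15P+16,\,4)\delta$, so the cycle is entered at its second row.

The number of emissions up to the end of level $E$ is thus $\lfloor(3E-1)/2\rfloor$. If $n\not\equiv1\pmod3$, this number is $n-1$, and the final $b=-\delta^E$ is discarded. If $n\equiv1\pmod3$, it is $n$, the last step emits, and $a+b=3\delta^E$ is discarded. In both cases $D\ge\delta^E$.
\end{proof}

These operands cancel, but cancellation is not needed for the failure at $n=4$.

\begin{corollary}\label{cor:example}
For $p=53$, consider the quad-doubles with the positive terms
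\[
x_i=(1+10\cdot2^{-52})\,2^{-57i},\qquad y_i=(1-2^{-53})\,2^{-57i},\qquad i=0,1,2,3.
\]
AccurateAdd computes $x+y$ with relative error larger than $6.9\cdot2^{-171}>2^{-169}$.
\end{corollary}
\begin{proof}
After scaling by $P$, the terms are $X\delta^i$ and $Y\delta^i$. The first two steps leave $(a,b)=(2P+20,-1)$. The cycle is then entered at its first row, with $16P(2P+20)$ in place of $16PX$. The emitted terms are
\[
2P+20,\qquad(-14P+16)\delta,\qquad49P\delta^2,\qquad(P+20)\delta^2 .
\]
The accumulator $(-15P+16,\,4)\delta^3$ is discarded, and adding $Y\delta^3$ does not change $f_3$. Hence $z-(x+y)=(14P-19)\delta^3$, while $x+y=(2P+19)(1+\delta+\delta^2+\delta^3)$ and $\delta=2^{-57}$.
\end{proof}

\section{Review of the SloppyAdd, Mul and Div Algorithms}

With the trees \eqref{eq:trees}, renormalization is not always error-free. For example, SloppyAdd applied to $x=(1,\delta,\delta^2,\delta^3)$ and $y=(-\delta^2,\delta^4,0,0)$ produces $f=(1,\delta,\delta^4,\delta^3,0)$, and $\FS(\delta^4,\delta^3)=(\delta^3,0)$. This does not contradict \cite[Theorem 4.2]{Yang26}, where $\eta_1$ is added before $\eta_2$. It does show that the condition $\uls(f_j)\ge\ulp(t_{j+1})$ depends on the summation order. By Theorem \ref{thm:renorm}(ii), however, only $f_0$ and $f_1$ need to be controlled.

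\begin{theorem}\label{thm:graded}
Let $x$ and $y$ be regular four-term expansions. For every choice of the unspecified operations in Algorithm \ref{algo:graded}, the result $z$ of SloppyAdd or Mul is regular, and
\begin{align*}
|z-(x+y)|&\le2^9\uu^4(|x|+|y|)&&\text{for SloppyAdd,}\\
|z-xy|&\le2^{13}\uu^4|xy|&&\text{for Mul,}\\
|z-xy|&\le2^9\uu^4|xy|&&\text{for Mul with a single floating-point number $y$.}
\end{align*}
\end{theorem}
\begin{proof}
Put $M=|x_0|+|y_0|$ for SloppyAdd and $M=|x_0y_0|$ for Mul. We may assume $M>0$. The sign $\lesssim$ denotes an inequality in which factors of at most $1+4\uu$ have been dropped. Fewer than $1000$ of them accumulate in any estimate, so their product is below $1.001$.

\emph{The index $1$ is coarse.} In the notation of \eqref{eq:f1}, let $A=\max(|\alpha|,|\beta|)$ and $W=\max(A,|\gamma|)$. If $W=0$, then $f_1=0$, so assume $W>0$. Each of $x_2$, $y_2$, $H_{02}$, $H_{11}$, $H_{20}$ that occurs as a term has magnitude $\lesssim3\uu A$. Also $|L_{01}|,|L_{10}|\le\uu A$ and $|\eta_1|+|\eta_2|\lesssim5\uu W$. The terms of order $2$ thus have total magnitude $\lesssim16\uu W$. There are at most $14$ initial terms of higher order, each $\lesssim9\uu^2A$, and the tree of order $2$ contributes errors $\lesssim96\uu^2W$ in total. Hence
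\[
|f_2|+|f_3|+|f_4|\le17\uu W,
\]
and by \eqref{eq:coarse5} it suffices to prove $\uls(f_1)>\uu W/4$.

Lemma \ref{lem:basic}(c) gives
\[
\uls(f_1)>\tfrac12\uu\max(|\RN(\alpha+\beta)|,|\gamma|).
\]
This is enough if $W=|\gamma|$. It is also enough if $\min(|\alpha|,|\beta|)<A/2$, since then $|\RN(\alpha+\beta)|\ge A/2$. In the remaining case $W=A$, and $\alpha$ and $\beta$ are multiples of $\frac12\ulp(A)>\uu A/2$. So we only need $\uls(\gamma)>\uu A/4$.
\begin{itemize}
\item For SloppyAdd, $\uls(\gamma)\ge\min(\ulp(x_0),\ulp(y_0))\ge\frac23\min(|x_1|,|y_1|)\ge A/3$.
\item For Mul, $\uls(\gamma)\ge\ulp(x_0)\,\ulp(y_0)>\uu^2M$, and $A\lesssim3\uu M$.
\end{itemize}

\emph{The index $0$ is coarse.} We have $\uls(f_0)>\uu M/4$. For Mul this is immediate, and for SloppyAdd it follows from Lemma \ref{lem:basic}(c). Since $|f_1|\lesssim7\uu M$ and $W\lesssim3\uu M$, we have $\sum_{l\ge1}|f_l|\le8\uu M$, and \eqref{eq:coarse5} holds.

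Theorem \ref{thm:renorm}(ii) now shows that $z$ is regular.

\emph{The error.} In the following table, $\mu_2\uu^2M$ bounds the total magnitude of the terms of order $2$, and $\mu_3\uu^3M$ bounds that of the terms of order $\ge3$, both in the sense of $\lesssim$. Inherited rounding errors are included. $N$ is the number of terms of order $3$ or $4$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&$\mu_2$&$\mu_3$&$N$&$N\mu_3+83$\\
\midrule
SloppyAdd&$9+7=16$&$27+48=75$&$5$&$458$\\
Mul&$33+13=46$&$135+248=383$&$20$&$7743$\\
Mul, single $y$&$12+4=16$&$36+32=68$&$5$&$423$\\
\bottomrule
\end{tabular}
\end{center}
In each sum, the first number accounts for the initial terms, using $|x_i|\le(3\uu)^i|x_0|$, the same bound for $y$, and $|L_{ij}|\le\uu|x_iy_j|$. The second accounts for the errors of the preceding tree. These total $\lesssim\uu\sum_v\mathrm{depth}(v)\,|v|$, summed over the leaves $v$. The three trees of order $2$ have $4$, $7$ and $3$ leaves. In the tree with $7$ leaves, at most two leaves have depth $6$ and each leaf is $\lesssim9\uu^2M$, which gives $5\cdot46+2\cdot9=248$.

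If all $N$ terms are used, their reduction to two numbers contains exactly $N-2$ rounded sums, each with error $\lesssim\mu_3\uu^4M$. Omitting a term of order $4$ removes one of these sums and causes an error smaller than that bound. In Theorem \ref{thm:renorm}(ii) we have $\Lambda\lesssim2\mu_3\uu^4M$, and the truncation term is $\lesssim82\uu^4M$. The terms of order $\ge5$ total less than $\uu^4M$. The whole error is therefore $\lesssim(N\mu_3+83)\uu^4M$. Finally, $M\lesssim|x|+|y|$ for SloppyAdd and $M\lesssim|xy|$ for Mul.
\end{proof}

The defect of AccurateAdd does not spread to division. Every subtraction in Algorithm \ref{algo:div} cancels about $p$ bits, and this supplies the missing factor $\uu$.

\begin{theorem}\label{thm:div}
Let $x$ and $y\ne0$ be regular four-term expansions, let $m\in\{4,5\}$, and let Add be SloppyAdd, AccurateAdd or RepairedAdd. Then the result $z$ of Div is ulp-nonoverlapping and $|z-x/y|\le2^{13}\uu^4|x/y|$.
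\end{theorem}
\begin{proof}
By Theorems \ref{thm:acc}, \ref{thm:repair} and \ref{thm:graded}, every $r^{(j)}$ is regular. A regular expansion $v$ satisfies $|v-v_0|\le\frac{3\uu}{1-3\uu}|v_0|$, so
\[
|r^{(j)}-q_jy|\le7.01\,\uu|r^{(j)}|.
\]
Put $\Delta_j=r^{(j+1)}-(r^{(j)}-q_jy)$. The multiplication contributes at most $513\,\uu^4|r^{(j)}|$ to $|\Delta_j|$. SloppyAdd contributes at most $1025\,\uu^4|r^{(j)}|$, and either of the other additions at most $(7\uu)^3\cdot7.02\,\uu|r^{(j)}|$. Hence
\[
|\Delta_j|\le3000\,\uu^4|r^{(j)}|,\qquad|r^{(j+1)}|\le7.02\,\uu|r^{(j)}|,\qquad|q_{j+1}|\le8\uu|q_j|.
\]
By \eqref{eq:coarse5}, every index of $(q_0,\dots,q_{m-1})$ is coarse. Moreover,
\[
\Bigl|x-y\sum_jq_j\Bigr|\le|r^{(m-1)}-q_{m-1}y|+\sum_{j<m-1}|\Delta_j|\le(2430+3001)\,\uu^4|x|.
\]
By Theorem \ref{thm:renorm}(i), $z$ is ulp-nonoverlapping, and renormalization adds at most $17\uu^4|x/y|$ to the error.
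\end{proof}

\begin{corollary}\label{cor:model}
Let addition and subtraction be performed by RepairedAdd, multiplication by Mul, and division by Div. Then each operation maps regular four-term operands (with a nonzero divisor) to a regular four-term result, with relative error at most $2^{13}\uu^4$. For $p=53$ this bound is $2^{-199}$.
\end{corollary}

Since regularity is preserved, the standard model of rounding error analysis applies to any sequence of these operations.

\section{Some Remarks}

\subsection{Multiplication of longer expansions}

Mul has a natural $n$-term version. The orders $0,\dots,n-1$ are summed by trees of 2Sums, whose errors pass to the next order. The order $n$ is summed by rounded additions, and the result is Renormalize$(f_0,\dots,f_n;n)$. For $n=4$ we could afford an inexact Fast2Sum at $f_2$, because it loses only $O(\uu^4)$. For larger $n$ this loss remains.

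\begin{theorem}\label{thm:long}
Let $n\ge5$. For every choice of the trees, there are $\mathcal B$-nonoverlapping operands on which the $n$-term Mul has relative error at least $\frac12(\uu/16)^6$. If the tree of order $2$ joins $H_{11}$ to one of $H_{02},H_{20}$ before the other, as in \eqref{eq:trees}, there are such operands with relative error at least $\frac12(\uu/16)^4$.
\end{theorem}
\begin{proof}
Two of the leaves $H_{02},H_{11},H_{20}$ are joined before the third. We choose operands, padded with zeros, for which these two cancel. Up to exchanging $x$ and $y$, there are two cases.
\begin{center}
\begin{tabular}{ccccc}
\toprule
joined first&$x$&$y$&$\tau$&$b$\\
\midrule
$H_{02},H_{11}$&$(1,\delta,\delta^4)$&$(1,\delta,-\delta^2)$&$\delta^4$&$-\delta^3$\\
$H_{02},H_{20}$&$(1,\delta^3,\delta^4,\delta^5)$&$(1,\delta^3,-\delta^4)$&$\delta^6$&$\delta^5$\\
\bottomrule
\end{tabular}
\end{center}
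All $L_{ij}$ vanish, and the orders $0$, $1$ and $2$ are summed without error. They give $f_0=1$, $f_1=2x_1$ and $f_2=\tau$. One term of order $3$ equals $b$, and $\tau=\delta|b|$. There are at most five other nonzero terms of order $\ge3$, with total magnitude below $2.1\,\delta\tau$.

At most $8n$ operations combine two nonzero numbers derived from these small terms. By \eqref{eq:growth} and \eqref{eq:always}, their total magnitude stays below $3\delta\tau$. So they never change $b$, and $f_3=t_3=b$. Next, $\FS(\tau,b)=(b,0)$. The result therefore consists of $1$, $2x_1$, $b$, and further terms of total magnitude below $3\delta\tau$. On the other hand, $|xy-(1+2x_1+b+\tau)|\le3\delta\tau$. Hence $|z-xy|\ge(1-6\delta)\tau\ge\frac12\tau|xy|$.
\end{proof}

For long expansions, the summation scheme or the renormalization must therefore be changed. One option is the renormalization for arbitrary inputs of \cite{Popescu}.

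\subsection{Scope of the results}

The theorems concern the algorithms as stated in Section 2. The examples were derived by hand and have not been run against a compiled copy of the library. The constants in the upper bounds are not optimized, and we do not know whether Mul can return an expansion that is regular but not ulp-nonoverlapping. We have not treated the dedicated squaring routine, the product of a quad-double by a double-double, the algebraic and elementary functions, or underflow and overflow.

\section{Conclusion}

Under the assumptions of Section 2, the sloppy addition, the multiplication and the division of the QD library have errors of order $\uu^4$, measured against $|x|+|y|$ for the sloppy addition and against the exact result for the other two. The accurate addition guarantees only three of its four terms, and $\lfloor(2n+1)/3\rfloor$ terms out of $n$ in general. Applying Fast2Sum to its accumulator after each emission removes the defect. With this change, the four basic quad-double operations satisfy the standard error model with unit roundoff $2^{-199}$.

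\end{document}
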